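# Low-Rank Constrained MDPs without Realizability: Square-Root Hard Violation under Unknown Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for low-rank constrained Markov decision processes (CMDPs) with unknown features require the model class to contain the true transition kernel. We remove this requirement. Suppose the true kernel, of any rank, is uniformly within total variation $\epsilon$ of some rank-$d$ model in a class $\mathcal M$. Let $A$ be the number of actions, $H=1/(1-\gamma)$ the effective horizon, and $\theta\ge0$ the Slater margin. We give an algorithm that knows neither $\epsilon$ nor $\theta$ and, with all $K$ episodes charged, attains

$$\mathrm{Regret}\le\widetilde O\big(\sqrt{dAHK\log|\mathcal M|}\big)+\frac{18H\epsilon K}{\theta},\qquad \mathrm{Violation}_{\rm hard}\le\widetilde O\big(\sqrt{dAHK\log|\mathcal M|}\big)+K[9H\epsilon-\theta]_+ .$$

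Hard violation therefore stays at the square-root rate under a constant model error, as long as $9H\epsilon\le\theta$. Lower bounds show that all four terms are necessary, up to constants and logarithms. For $\epsilon=0$, the theorem improves the $K^{3/4}$ soft and $K^{7/8}$ hard execution-policy rates of Zhou et al. to $\sqrt K$, without strict feasibility or an action gap. The main tool is a randomized replay test that measures violation without cancellation while the policy keeps changing.

## 1 Introduction

A CMDP asks for the largest expected reward among policies whose expected utility meets a threshold [20]. Square-root regret and violation are known for tabular CMDPs and for linear CMDPs with given features [3, 8, 9]. Zhou et al. [1] recently studied low-rank CMDPs, where the features must be learned. For the policies actually executed, they bound regret and soft violation by $\widetilde O(K^{3/4})$, and regret and hard violation by $\widetilde O(K^{7/8})$. They assume that a finite model class contains the true kernel, and they leave misspecified and infinite classes open.

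Misspecification is particularly harmful under constraints. A model that overstates utility by a constant can cause linear violation. A learner who knew the model error could leave a corresponding reserve. Without that knowledge, too small a reserve breaks the constraint and too large a reserve loses reward. Monitoring the total collected utility does not solve the problem, because a surplus in one episode can hide a deficit in another.

Our algorithm, REP-PO-RR (**Rep**resentation learning with **P**enalized **O**ptimism and **R**andom **R**eplay), pairs each hypothesis with a guess of its own error. The pair promises a reward and a utility, both reduced according to the guess. The algorithm plays the best promise that the data have not refuted, and occasionally replays the policy to check it. Our contributions are as follows.

- **Hard violation without realizability.** If $9H\epsilon\le\theta$, our hard-violation bound has no misspecification term (Theorem 4.1). The regret pays $18H\epsilon K/\theta$, with no factor of $d$, $A$ or $\log|\mathcal M|$. To our knowledge, these are the first guarantees for misspecified low-rank CMDPs.
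- **Sharper rates and larger classes.** With $\epsilon=0$, both criteria are $\widetilde O(\sqrt{dAHK\log|\mathcal M|})$, even if $\theta=0$. The theorem also covers the case where only a class of state-action features is given. Tightening the threshold gives zero soft violation (Corollary 4.2).
- **Lower bounds.** Both the regret term $H\epsilon K/\theta$ and the threshold $H\epsilon\asymp\theta$ for sublinear violation are tight up to constants. This holds even for learners that know $\epsilon$ and $\theta$ (Theorem 4.3).

**Table 1.** Bounds for low-rank CMDPs with unknown features, omitting logarithms and $\log|\mathcal M|$. The rows for [1] follow its tables. The row for [2], which is finite-horizon, shows only the dependence on $K$.

| Method | Realizability needed | Exploration charged | Regret | Violation |
|---|---|---|---|---|
| REP-PD-TEG [1] | Yes | No | $Ad^2H^2\sqrt K$ | soft, $Ad^2H^2\sqrt K$ |
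| REP-PD-TEG [1] | Yes | Yes | $Ad^2H^2K^{3/4}$ | soft, $Ad^2H^2K^{3/4}$ |
| REP-PD-H-TEG [1] | Yes | No | $Ad^2H^2K^{3/4}$ | hard, $Ad^2H^2\sqrt K$ |
| REP-PD-H-TEG [1] | Yes | Yes | $Ad^2H^2K^{7/8}$ | hard, $Ad^2H^2K^{7/8}$ |
| MFRLC [2] | Yes | No | $K^{3/4}$ | soft, $K^{3/4}$ |
| **REP-PO-RR** | **No** | **Yes** | $\sqrt{dAHK}+H\epsilon K/\theta$ | hard, $\sqrt{dAHK}+K[9H\epsilon-\theta]_+$ |

**Remark on the feedback.** In [1], an occupancy sample is generated by a roll-in of geometric length. The last row of Table 1 uses the whole roll-in. If only its final transition is kept, which is less than the oracle of [1] returns, $\sqrt{dAHK}$ becomes $H\sqrt{dAK}$ and the other terms are unchanged. We use no auxiliary probes, so return and execution policies coincide.

### 1.1 Related Work

**Constrained reinforcement learning.** Efroni et al. [8] treat tabular CMDPs with and without cancellation. Ghosh et al. [9] treat linear CMDPs, and Zhou [3] obtains square-root cancellation-free bounds for them without strict feasibility. We borrow softmax policy covers from [9] and threshold tightening from [9, 10]. For unknown features, Huang et al. [11] study safe reward-free exploration, while Zhou et al. [1] and Liu et al. [2] study regret. These three works assume realizability.

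**Representation learning and misspecification without constraints.** Likelihood-based methods for low-rank MDPs go back to [12, 13]. Huang and Cheng [4] determine the realizable PAC complexity up to logarithms. Xie et al. [5] obtain square-root regret through coverability, and Lemma C.2 adapts their potential argument.

For misspecified linear MDPs, the error term of Jin et al. [14] grows with the dimension. The closest technical precedent for our work is Amortila et al. [6]. They avoid such amplification under coverability by comparing predictors only where they disagree by more than the model error. Song et al. [7] extend this to approximate coverability. Our refutation test uses the same idea.

Raising a parameter once its presumed guarantee fails is standard in model selection [15, 16], where the guarantee concerns an observable sum of rewards. Hard violation is a sum of positive parts of expectations, which is not observable in this way. Our replay test addresses this difficulty. Its distribution of effort across accuracy scales resembles Levin's work-investment strategy in property testing [17].

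## 2 Background

A CMDP is a tuple $(\mathcal S,\mathcal A,P^\star,r,g,\gamma,d_1)$ together with a threshold $b\in(0,1]$. The state space is standard Borel and $A=|\mathcal A|\ge2$ is finite. The signals $r,g:\mathcal S\times\mathcal A\to[0,1]$ and the initial law $d_1$ are known. Policies are stationary and may be randomized.

Write $x=(s,a)$, $PW(x)=\int W\,dP(\cdot|x)$ and $W(d_1)=\int W\,dd_1$. For $j\in\{r,g\}$, define

$$V^\pi_{P,j}(s)=\mathbb E_{P,\pi}\Big[\sum_{h\ge1}\gamma^{h-1}j(s_h,a_h)\,\Big|\,s_1=s\Big],\qquad V_j^\pi=V^\pi_{P^\star,j}(d_1).$$

The convention of [1] is recovered by multiplying both signals by $\gamma$. Let $d^\pi$ be the normalized discounted state-action occupancy under $P^\star$, so that $V_j^\pi=H\,\mathbb E_{d^\pi}[j]$.

Let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. Our upper bounds in fact hold for every feasible comparator. For executed policies $\pi_1,\dots,\pi_K$, set

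$$\mathrm{Regret}(K)=\sum_{k}[V_r^{\pi^\star}-V_r^{\pi_k}]_+,$$

$$\mathrm{Violation}_{\rm soft}(K)=\Big[\sum_k(b-V_g^{\pi_k})\Big]_+,\qquad \mathrm{Violation}_{\rm hard}(K)=\sum_k[b-V_g^{\pi_k}]_+ .$$

This regret is at least the signed regret used in [1].

**Slater margin.** The CMDP has *margin* $\theta\ge0$ if some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\theta$. Margin zero is plain feasibility. The learner knows neither $\theta$ nor $\bar\pi$.

**Low-rank model class.**

**Assumption 2.1.** Each $P\in\mathcal M$ is a transition kernel of the form $P(\cdot|x)=\langle\phi(x),\mu(\cdot)\rangle$ in dimension $d$. Here $\|\phi(x)\|_2\le1$, and $\|\int W\,d\mu\|_2\le\sqrt d$ for all measurable $W:\mathcal S\to[0,1]$. For every $P\in\mathcal M\cup\{P^\star\}$, all values $V^\pi_{P,j}(s)$ lie in $[0,1]$.

In the realizable case, normalizing the models costs nothing, since a model that fails the normalization can be discarded. No rank condition is placed on $P^\star$.

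**Definition 2.2 (Misspecification).** The class has *error at most $\epsilon$* if some $P^\circ\in\mathcal M$ satisfies

$$\sup_x\mathrm{TV}\big(P^\star(\cdot|x),P^\circ(\cdot|x)\big)\le\epsilon,$$

where $\mathrm{TV}$ is half the $L_1$ distance.

**Feedback model.** In episode $k$, the learner runs $\pi_k$ from $d_1$ for $L_k$ transitions. The lengths are independent, with $\mathbb P(L_k=h)=(1-\gamma)\gamma^{h-1}$. The last state-action pair therefore has law $d^{\pi_k}$.

We treat two kinds of feedback together. Under *trajectory feedback*, all transitions are recorded, and we put $N=H$. Under *occupancy feedback*, only the last transition is recorded, and we put $N=1$. In both cases, the sum of a bounded function $F$ over the recorded pairs of episode $k$ has conditional mean $N\,\mathbb E_{d^{\pi_k}}[F]$.

## 3 Representation Learning via Penalized Optimism

We first construct tests that suffice whenever the guessed error is large enough. Section 4 finds such a guess online.

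### 3.1 Candidates and Tests

Put $\epsilon_0=1/(HK)$. A *proposal* $u$ consists of a policy $\pi_u$ and two forecasts of the next-state value, $f_{u,r},f_{u,g}:\mathcal S\times\mathcal A\to[0,1]$. Its value functions are

$$W_{u,j}(s)=\min\Big\{1,\sum_a\pi_u(a|s)\big(j+\gamma f_{u,j}\big)(s,a)\Big\}.$$

**Definition 3.1 (Cover).** A finite set $\mathcal U$ of proposals and a finite set $\Psi$ of functions $\mathcal S\times\mathcal A\to[0,1]$ *cover* $\mathcal M$ if the following hold for each $P\in\mathcal M$.

- **(C1)** For every policy $\pi$, some $u\in\mathcal U$ satisfies, for both $j$,
$$f_{u,j}\le PW_{u,j}+\epsilon_0\quad\text{and}\quad W_{u,j}(d_1)\ge V^\pi_{P,j}(d_1)-1/K.$$
- **(C2)** For every $u\in\mathcal U$ and $j$, some $\psi\in\Psi$ satisfies $\|\psi-PW_{u,j}\|_\infty\le\epsilon_0$.

**Lemma 3.2.** A finite class has a cover with $\log(|\mathcal U||\Psi|)=O(\log(2K|\mathcal M|))$. A possibly infinite class whose maps $\phi$ all belong to a finite set $\Phi$ has a cover with $\log(|\mathcal U||\Psi|)=O(\log|\Phi|+d\log(dAHK))$.

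Fix a cover and $\delta\in(0,1)$, and define

$$\ell=\lceil\log(64K/\delta)\rceil,\qquad \beta=\ell+\log(|\mathcal U||\Psi|),\qquad J=\lceil\log_2K\rceil+1,$$

$$D=dAH^2\beta\ell^2/N,\qquad B=30\sqrt{DK}.$$

A *candidate* is a pair $(u,\zeta)$ with $u\in\mathcal U$ and *level* $\zeta\in\{2^i\epsilon_0:1\le i\le J\}$. The level is its guess of the model error. Its *promises* are

$$v_j(u,\zeta)=W_{u,j}(d_1)-4H\zeta,\qquad j\in\{r,g\}.$$

Number the recorded transitions consecutively as $(x_t,y_t)$, where $y_t$ is the next state. For a candidate, a signal $j$ and a function $\psi\in\Psi$, put

$$\Delta=[f_{u,j}-\psi-2\zeta]_+,\qquad S=\sum_t\Big[\Delta(x_t)\big(f_{u,j}(x_t)-W_{u,j}(y_t)-\zeta\big)-\tfrac12\Delta(x_t)^2\Big].\tag{1}$$

The sum runs over all data collected so far. The candidate is *refuted* if $S>\beta$ for some $j$ and $\psi$. The test ignores all points where the forecast exceeds $\psi$ by at most $2\zeta$. Errors of the permitted size therefore do not accumulate in $S$.

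### 3.2 Guarantees at a Sufficient Level

Call an episode *regular* if the learner selects a currently unrefuted candidate at its start and executes that candidate's policy. The *shortfall* of an episode $k$ that executes $(u,\zeta)$ is

$$\sigma_k=\max_{j\in\{r,g\}}\big[v_j(u,\zeta)-V_j^{\pi_u}\big]_+\in[0,1].$$

When $H\epsilon\le1$, let $\zeta_\star$ be the smallest level that is at least $\epsilon+\epsilon_0$. It exists because the top level is at least $2/H$, and it satisfies $\zeta_\star\le2(\epsilon+\epsilon_0)$.

**Proposition 3.3.** Suppose $H\epsilon\le1$ and $K>D$. For any learner, both statements below hold with probability at least $1-\delta/2$.

1. For every policy $\pi$, some candidate $(u,\zeta_\star)$ is never refuted and satisfies $v_j(u,\zeta_\star)\ge V_j^\pi-9H\epsilon-9/K$ for both $j$.
2. If $\mathcal K$ is the set of regular episodes with level at least $\zeta_\star$, then $\sum_{k\in\mathcal K}\sigma_k\le B$.

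The proof is in Appendix C.

## 4 Hard Violation via Random Replay

A candidate whose level is below $\zeta_\star$ may pass every test and still break its promise. We therefore maintain a floor on the permitted levels. By Proposition 3.3, a total shortfall well above $B$ proves that the floor is too low. The remaining task is to measure that total.

### 4.1 The REP-PO-RR Algorithm

After each regular episode, we draw a tolerance $\tau$ uniformly from a long interval. If $\tau$ falls in a prescribed range, we replay the policy to test whether its shortfall exceeds $\tau$. Since $\tau$ is uniform, the probability of an alarm is roughly proportional to $\sigma_k$. Counting alarms then measures $\sum_k\sigma_k$, and a surplus elsewhere cannot erase an alarm.

> **Algorithm 1: REP-PO-RR**
>
> **Input:** a cover $(\mathcal U,\Psi)$, the rank $d$, and $K,\delta$.
>
> Set $\tau_0=\sqrt{D/K}$, the floor $\underline\zeta=2\epsilon_0$, and the alarm count to $0$. Repeat the following steps, stopping as soon as $K$ episodes have been played.
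>
> 1. Among unrefuted candidates with $\zeta\ge\underline\zeta$, choose $(u,\zeta)$ to maximize $\min\{v_g,\,b-9/K\}$. Break ties by the largest $v_r$. If there is no such candidate, play arbitrarily from now on.
> 2. Execute $\pi_u$ for one regular episode.
> 3. Draw $\tau\sim\mathrm{Unif}(0,B/\ell)$. If $\tau\notin[\tau_0,1]$, return to step 1.
> 4. Execute $\pi_u$ for up to $n=\lceil35H\ell/\tau^2\rceil$ *replay* episodes. Let $X_{i,j}$ be $H$ times the value of $j$ at the last state-action pair of replay episode $i$. Stop and count an *alarm* at the first $m$ for which
> $$\max_{j\in\{r,g\}}\sum_{i\le m}\big(v_j(u,\zeta)-X_{i,j}\big)\ge n\tau/2 .$$
> 5. If the count has reached $10\ell$ and the floor is below the top level, double the floor and reset the count.

Replay episodes count towards $K$, the regret and the violation.

### 4.2 Hard-Violation Guarantees

**Theorem 4.1 (Regret and hard violation under unknown misspecification).** Suppose Assumption 2.1 holds, the class has error at most $\epsilon$, and the CMDP has margin $\theta\ge0$. Put

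$$\Lambda=24JB=720\,J\ell H\sqrt{dAK\beta/N}.$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}(K)\le\Lambda+\frac{18H\epsilon K}{\theta},\qquad \mathrm{Violation}_{\rm hard}(K)\le\Lambda+K[9H\epsilon-\theta]_+ .$$

Here $\epsilon/\theta$ is read as $0$ if $\epsilon=0$, and as $\infty$ if $\theta=0<\epsilon$.

The proof is in Appendix D. The bounds concern the stationary policy executed in each episode, with no averaging over a mixture of policies.

**Corollary 4.2 (Specializations).** Let $\widetilde O$ hide logarithms of $K,1/\delta,d,A,H$.

- For a finite class with $|\mathcal M|\ge2$ and trajectory feedback, $\Lambda=\widetilde O(\sqrt{dAHK\log|\mathcal M|})$. For a finite feature class $\Phi$ with unrestricted $\mu$, $\Lambda=\widetilde O(\sqrt{dAHK(d+\log|\Phi|)})$. Occupancy feedback multiplies each by $\sqrt H$.
- If $P^\star\in\mathcal M$, then regret and hard violation are at most $\Lambda$ in every feasible CMDP, with probability at least $1-\delta$.
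- Suppose $\theta\ge9H\epsilon+2\Lambda/K$, and run Algorithm 1 with threshold $b+\Lambda/K$. With probability at least $1-\delta$, the soft violation for threshold $b$ is zero, the hard violation is at most $\Lambda$, and the regret is at most $(2\Lambda+36H\epsilon K)/\theta$.

### 4.3 Lower Bounds

The following bounds hold under trajectory feedback, and hence also under occupancy feedback.

**Theorem 4.3 (The misspecification terms are necessary).** Let $H\ge2$, $0<H\epsilon\le1/4$, $0\le\theta\le1/8$ and $K\ge1$. For each statement below, there is a family of CMDPs with $A=2$, $d=4$, $|\mathcal M|=1$, error at most $\epsilon$ and margin $\theta$ on which the statement holds for every learner.

1. Either the expected soft violation exceeds $H\epsilon K/12$ on a realizable instance, or the expected regret is at least $\frac K{50}\min\{1,H\epsilon/\theta\}$ on some instance.
2. On some instance, the expected soft violation is at least $K[H\epsilon/7-\theta]_+$.

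For completeness, we also verify that the statistical term is necessary in the discounted model. This is a counterpart of the finite-horizon PAC bound of Huang and Cheng [4].

**Proposition 4.4.** There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $H\ge2\log_2d$, $dAH\ge1/c$, $M\ge(dAH)^{10}$ and $K\ge1$. For some class with $|\mathcal M|\le M$, every learner has expected regret at least

$$c\min\{K,\sqrt{dAHK\log M}\}$$

on some $P^\star\in\mathcal M$. The same bound holds for expected soft violation, for another choice of $(r,g,b)$ with margin zero.

## 5 Conclusion

Square-root hard violation in low-rank CMDPs does not require a correct model class. A model error below a constant multiple of $\theta/H$ suffices, and the learner need not know it. The necessary price is of order $H\epsilon/\theta$ in reward per episode.

**Limitations.** Algorithm 1 enumerates a cover, whose size is polynomial in $|\mathcal M|$ and $K$ for finite classes. Unlike the algorithms of [1], it is not a reduction to a likelihood oracle. The model error is measured uniformly over state-action pairs. We show that $\Lambda$ is optimal only for finite classes under trajectory feedback, in the range of Proposition 4.4, and for violation only at margin zero.

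## Appendix Roadmap

Appendix A states the standard tools. Appendix B builds the covers. Appendix C analyzes the refutation tests. Appendix D analyzes random replay and proves the main theorem. Appendix E proves the lower bounds.

## A Auxiliary Lemmas

We often use $\beta\ge\ell\ge5$ and $D\ge dAH\ell^3$.

**Lemma A.1 (Concentration).** Let $z>0$.

(a) Let $Z_t\in[0,R]$ be adapted, with conditional means $\bar Z_t$. Each inequality below holds for all $n$ simultaneously with probability at least $1-e^{-z}$:

$$\sum_{t\le n}\bar Z_t\le2\sum_{t\le n}Z_t+2Rz,\qquad \sum_{t\le n}Z_t\le2\sum_{t\le n}\bar Z_t+Rz.$$

(b) Let $\xi_t$ be martingale differences, each conditionally supported on an interval of length one. Let $\Delta_t$ be predictable. With probability at least $1-2e^{-z}$, for all $n$,

$$\Big|\sum_{t\le n}\Delta_t\xi_t\Big|\le\tfrac14\sum_{t\le n}\Delta_t^2+\tfrac z2.$$

(c) If $X_1,\dots,X_n\in[0,H]$ are i.i.d. with mean at most $1$, then

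$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{i\le m}(X_i-\mathbb EX_i)\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2nH+2Hz/3}\Big).$$

*Proof.* Parts (a) and (b) follow from Ville's inequality for exponential supermartingales. For (a), use $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. For (b), Hoeffding's lemma bounds the conditional mean of $e^{\pm2\Delta_t\xi_t}$ by $e^{\Delta_t^2/2}$. Part (c) is Freedman's inequality [21], with $\mathrm{Var}(X_i)\le H$. ∎

**Lemma A.2 (Value comparison).** For every proposal $u$ and policy $\pi$,

$$W_{u,j}(d_1)-V_j^{\pi_u}\le\gamma H\,\mathbb E_{d^{\pi_u}}[f_{u,j}-P^\star W_{u,j}],\qquad |V^\pi_{P^\circ,j}(d_1)-V_j^\pi|\le H\epsilon.$$

Moreover, the set of attainable pairs $(V_r^\pi,V_g^\pi)$ is convex.

*Proof.* For bounded $W$, the flow equation reads

$$\mathbb E_{d^\pi}[W(s)]=(1-\gamma)W(d_1)+\gamma\,\mathbb E_{d^\pi}[P^\star W].$$

It gives $W(d_1)-V_j^\pi=H\,\mathbb E_{d^\pi}[W(s)-j(x)-\gamma P^\star W(x)]$. Substitute $W=W_{u,j}$ and $W=V^\pi_{P^\circ,j}$ to obtain the two inequalities.

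A convex combination of occupancies satisfies the flow equation. For a fixed policy that equation has a unique solution. The combination is therefore the occupancy of its own conditional action distribution. ∎

**Lemma A.3 (Domination).** There is a measure $\nu_0$ on $\mathcal S$, of mass at most $3d$, that dominates $d_1$ and every $P^\circ(\cdot|x)$ setwise.

*Proof.* We use a barycentric spanner [18]. Let $\phi$ be the feature map of $P^\circ$. Choose a basis $\phi(x_1),\dots,\phi(x_{d'})$ of the span of its range, with absolute determinant at least half the supremum. By Cramer's rule, $\phi(x)=\sum_ic_i\phi(x_i)$ with $|c_i|\le2$. Hence $P^\circ(\cdot|x)\le2\sum_iP^\circ(\cdot|x_i)$. Add $d_1$ to this measure. ∎

## B Covers: Proof of Lemma 3.2

**Finite classes.** Take $P\in\mathcal M$ and $(a_r,a_g)\in\{0,1/K,\dots,1\}^2$. If some policy $\pi'$ has $V^{\pi'}_{P,j}(d_1)\ge a_j$ for both $j$, fix one such policy and include $u=(\pi',PV^{\pi'}_{P,r},PV^{\pi'}_{P,g})$ in $\mathcal U$. Then $W_{u,j}=V^{\pi'}_{P,j}$, so rounding values down to the grid proves (C1).

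Let $\Psi$ consist of all functions $PW_{u,j}$, which proves (C2). The sizes are $|\mathcal U|\le|\mathcal M|(K+1)^2$ and $|\Psi|\le2|\mathcal M||\mathcal U|$.

**Finite feature classes.** Fix $P=\langle\phi,\mu\rangle\in\mathcal M$ and a policy $\pi$. Put $\iota=1/(2HK\log A)$ and $j_\lambda=\lambda r+(1-\lambda)g$ for $\lambda\in[0,1]$. Let $U_\lambda$ be the fixed point of the $\gamma$-contraction

$$U\mapsto\iota\log\sum_a\exp\big((j_\lambda+\gamma PU)(\cdot,a)/\iota\big),$$

and let $\pi_\lambda\propto\exp((j_\lambda+\gamma PU_\lambda)/\iota)$. By the Gibbs variational formula, $U_\lambda$ is the optimal entropy-regularized value and $\pi_\lambda$ attains it. Thus

$$V^\pi_{P,j_\lambda}\le U_\lambda\le V^{\pi_\lambda}_{P,j_\lambda}+\frac1{2K}.$$

In particular $0\le U_\lambda\le2$, so $\gamma PU_\lambda=\langle\phi,w\rangle$ with $\|w\|_2\le2\sqrt d$.

Put $a_j(\lambda)=V^{\pi_\lambda}_{P,j}(d_1)-V^\pi_{P,j}(d_1)$. These functions are continuous, because $\|U_\lambda-U_{\lambda'}\|_\infty\le H|\lambda-\lambda'|$. They satisfy $\lambda a_r+(1-\lambda)a_g\ge-1/(2K)$. Choose $\lambda=0$ if $a_r(0)\ge a_g(0)$, and otherwise choose $\lambda=1$ if $a_g(1)\ge a_r(1)$. If neither holds, continuity gives a $\lambda$ with $a_r=a_g$. In every case, both $a_j(\lambda)\ge-1/(2K)$.

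Now take $\eta$-nets of $[0,1]$ and of the ball of radius $2\sqrt d$, with $\eta=\epsilon_0/(4+16/\iota)$. Let $\Psi$ contain the functions $\langle\phi,w\rangle$ clipped to $[0,1]$, for $\phi\in\Phi$ and $w$ in the net. This gives (C2). Let $\mathcal U$ contain each policy proportional to $\exp((j_\lambda+\langle\phi,w\rangle)/\iota)$ with parameters in the nets, paired with any two forecasts from $\Psi$.

Rounding the parameters of $\pi_\lambda$ changes its logits by at most $2\eta/\iota$. It therefore changes each action distribution by at most $4\eta/\iota$ in $\ell_1$. Choose $f_{u,j}\in\Psi$ within $\eta$ of $PV^{\pi_\lambda}_{P,j}$. Then

$$\|W_{u,j}-V^{\pi_\lambda}_{P,j}\|_\infty\le\eta+8\eta/\iota\le\epsilon_0/2,$$

which gives both parts of (C1). The volumetric bound on nets gives the stated size. ∎

## C Penalized Optimism: Proof of Proposition 3.3

### C.1 The Good Event

Draw all episode lengths in advance. Let $\mathcal H_t$ contain these lengths and everything, recorded or not, that occurs before the state in $x_t$ is drawn. Then $x_t$ is $\mathcal H_{t+1}$-measurable.

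Given $\mathcal H_t$, the state in $x_t$ has law $d_1$ or $P^\star(\cdot|x)$ for an $\mathcal H_t$-measurable pair $x$. In the second case, replace this law by the minimum measure $P^\star(\cdot|x)\wedge P^\circ(\cdot|x)$. Attaching an action from the current policy defines a sub-probability measure $p_t$ on $\mathcal S\times\mathcal A$.

Let $\nu$ be $\nu_0$ times counting measure on $\mathcal A$. Its mass is $C\le3dA$. For every $F:\mathcal S\times\mathcal A\to[0,1]$,

$$p_t\le\nu,\qquad p_t(F)\le\mathbb E[F(x_t)|\mathcal H_t]\le p_t(F)+\epsilon.\tag{2}$$

For each test in (1), put $\xi_t=P^\star W_{u,j}(x_t)-W_{u,j}(y_t)$. Apply Lemma A.1(b), conditioning on the past up to $x_t$, and Lemma A.1(a), conditioning on $\mathcal H_t$. At all times,

$$\Big|\sum_t\Delta(x_t)\xi_t\Big|\le\tfrac14\sum_t\Delta(x_t)^2+\tfrac\beta2,\qquad \sum_tp_t(\Delta^2)\le2\sum_t\Delta(x_t)^2+2\beta.\tag{3}$$

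There are $2J|\mathcal U||\Psi|$ tests and $J\le K$. Hence (3) holds for all of them outside an event of probability $6Ke^{-\ell}$.

Let $n_k$ be the number of transitions recorded in episode $k$, and let $\bar L=\lceil N\ell\rceil\le2N\ell$. Under either feedback model,

$$\mathbb P(n_k>\bar L)\le e^{-\ell},\qquad \mathbb E[n_k-\bar L]_+\le Ne^{-\ell}.\tag{4}$$

Let $\mathcal E$ be the event that (3) holds for all tests and that all $n_k\le\bar L$. Then $\mathbb P(\mathcal E^c)\le7Ke^{-\ell}$.

### C.2 Supporting Lemmas

**Lemma C.1 (Validity and power of the tests).** The following hold on $\mathcal E$.

(a) If $f_{u,j}\le P^\star W_{u,j}+\zeta$ for both $j$, then $(u,\zeta)$ is never refuted.

(b) Let $\zeta\ge\zeta_\star$, and form $\Delta$ with the function $\psi$ that (C2) gives for $(P^\circ,u,j)$. Then $f_{u,j}-P^\star W_{u,j}\le\Delta+3\zeta$, and this pointwise bound does not require $\mathcal E$. Whenever $(u,\zeta)$ is unrefuted, $\sum_tp_t(\Delta^2)\le14\beta$ over the data collected so far.

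*Proof.* Dropping subscripts, we have

$$S=\sum_t\Big[\Delta(x_t)\,(f-P^\star W-\zeta)(x_t)+\Delta(x_t)\xi_t-\tfrac12\Delta(x_t)^2\Big].$$

In (a), the first term is nonpositive, so (3) gives $S\le\beta/2$.

In (b), $\|\psi-P^\star W\|_\infty\le\epsilon_0+\epsilon\le\zeta$, which gives the pointwise bound. It also gives $f-P^\star W-\zeta\ge f-\psi-2\zeta=\Delta$ wherever $\Delta>0$. By (3), $S\ge\frac14\sum_t\Delta(x_t)^2-\beta/2$. Thus $S\le\beta$ implies $\sum_t\Delta(x_t)^2\le6\beta$, and the second part of (3) finishes the proof. ∎

For $k\in\mathcal K$, choose a signal attaining $\sigma_k$, and let $\Delta_k$ be the corresponding function from Lemma C.1(b). For other episodes, put $\Delta_k=0$. Let $k(t)$ be the episode containing transition $t$, and define

$$Z_k=\sum_{t:\,k(t)=k}p_t(\Delta_k)\le n_k.$$

**Lemma C.2 (Potential bound).** On $\mathcal E$,

$$\sum_kZ_k\le2C\bar L+\sqrt{28C\beta K\bar L\ell}.$$

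*Proof.* Let $\rho_t=dp_t/d\nu\in[0,1]$ and $R_t=\sum_{i\le t}\rho_i$. Let $R_t^-$ be the part of this sum that comes from episodes before $k(t)$. There are $T\le K\bar L$ recorded transitions in total. Lemma C.1(b) gives $\int R_t^-\Delta_{k(t)}^2\,d\nu\le14\beta$.

Pointwise, $\sum_t\rho_t\mathbf 1\{R_t\le2\bar L\}\le2\bar L$. The regions $\{R_t\le2\bar L\}$ therefore contribute at most $2C\bar L$.

On $E_t=\{R_t>2\bar L\}$ we have $R_t^-\ge R_t-\bar L\ge R_t/2$ and $R_{t-1}\ge\bar L$. Since $\rho_t^2/R_t\le\log(R_t/R_{t-1})$, telescoping gives

$$\sum_t\mathbf 1_{E_t}\,\rho_t^2/R_t\le\log(T/\bar L)\le\ell.$$

By Cauchy–Schwarz,

$$\sum_t\int_{E_t}\rho_t\Delta_{k(t)}\,d\nu\le\Big(\sum_t\int_{E_t}\frac{\rho_t^2}{R_t}\,d\nu\Big)^{1/2}\Big(\sum_t\int_{E_t}R_t\Delta_{k(t)}^2\,d\nu\Big)^{1/2}\le\sqrt{C\ell\cdot28\beta T}.$$

Adding the two contributions proves the lemma. ∎

### C.3 Final Aggregation

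**Part 1.** Given $\pi$, take $u$ from (C1) for $P^\circ$. Then $f_{u,j}\le P^\star W_{u,j}+\epsilon+\epsilon_0$, so Lemma C.1(a) applies to $(u,\zeta_\star)$. By Lemma A.2,

$$v_j(u,\zeta_\star)\ge V_j^\pi-H\epsilon-\tfrac1K-8H(\epsilon+\epsilon_0)=V_j^\pi-9H\epsilon-\tfrac9K.$$

**Part 2.** Let $\mathbb E_k$ condition on the history up to the choice of $\pi_k$, which excludes the lengths $L_k,L_{k+1},\dots$. By (2) and the tower property,

$$N\,\mathbb E_{d^{\pi_k}}[\Delta_k]=\mathbb E_k\sum_{t:\,k(t)=k}\Delta_k(x_t)\le\mathbb E_kZ_k+N\epsilon.$$

Take $k\in\mathcal K$, with candidate $(u,\zeta)$ and chosen signal $j$. Lemmas A.2 and C.1(b), together with $\epsilon\le\zeta$, give

$$W_{u,j}(d_1)-V_j^{\pi_k}\le H\,\mathbb E_{d^{\pi_k}}[\Delta_k]+3H\zeta\le\frac HN\mathbb E_kZ_k+4H\zeta.$$

The penalty in the promise absorbs the last term, so $\sigma_k\le(H/N)\,\mathbb E_kZ_k$.

Apply Lemma A.1(a) to $\min\{Z_k,\bar L\}$, and bound the truncated part by (4). On $\mathcal E$, outside a further event of probability $e^{-\ell}$,

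$$\begin{aligned}\sum_{k\in\mathcal K}\sigma_k&\le\frac HN\Big(2\sum_kZ_k+2\bar L\ell+KNe^{-\ell}\Big)\\&\le24dAH\ell+26\sqrt{DK}+5H\ell^2\\&\le26\sqrt{DK}+2D\le B.\end{aligned}$$

The second line uses Lemma C.2, $C\le3dA$ and $\bar L\le2N\ell$. The last line uses $K>D$. The total failure probability is at most $8Ke^{-\ell}\le\delta/2$. ∎

## D Random Replay: Proof of Theorem 4.1

If $K\le D$ or $H\epsilon>1$, both claimed bounds are at least $K$. We may therefore assume the hypotheses of Proposition 3.3. Write $\tau_k$ for the tolerance drawn after regular episode $k$.

### D.1 A Single Replay

**Lemma D.1.** Outside an event of probability $4Ke^{-\ell}$, every replay that follows a regular episode $k$ has these properties.

(a) If it raises an alarm, then $\tau_k\le4\sigma_k$.

(b) If $\tau_k\le\sigma_k$, it raises an alarm unless the $K$ episodes run out first.

(c) Its episodes have total shortfall at most $28H\ell/\tau_k$.

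*Proof.* Write $\tau=\tau_k$, and imagine that all $n$ replay episodes are generated. For each $j$, the variables $X_{i,j}$ are conditionally i.i.d. in $[0,H]$ with mean $V_j^{\pi_k}\le1$. Apply Lemma A.1(c) with $z=n\tau/4$. With probability at least $1-4e^{-\ell}$, for both $j$ and all $m\le n$,

$$\Big|\sum_{i\le m}(v_j-X_{i,j})-m(v_j-V_j^{\pi_k})\Big|\le n\tau/4.$$

An alarm at time $m$ forces $m\sigma_k\ge n\tau/4$, which gives (a). If $\sigma_k\ge\tau$, one of the sums reaches $3n\tau/4$ at time $n$, which gives (b).

If the replay lasts $m$ episodes, there was no alarm at time $m-1$, so $(m-1)\sigma_k\le3n\tau/4$. Since $n\le36H\ell/\tau^2$ and $\sigma_k\le1$, part (c) follows. A union bound over at most $K$ replays completes the proof. ∎

### D.2 Counting Alarms

**Lemma D.2.** With probability at least $1-\delta$, the conclusions of Proposition 3.3 hold, the floor never exceeds $\zeta_\star$, and

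$$\sum_{k=1}^K\sigma_k\le23JB+8\sqrt{DK}.$$

*Proof.* We intersect the events of Proposition 3.3 and Lemma D.1 with three applications of Lemma A.1(a), each with $z=\ell$. The failure probability is at most $\delta/2+7Ke^{-\ell}\le\delta$. In each application, the fresh randomness is $\tau_k$, which has density $\ell/B$ and is drawn after $\sigma_k$ is determined.

*The floor.* By Lemma D.1(a), the number of alarms that follow episodes in $\mathcal K$ is at most

$$\sum_{k\in\mathcal K}\mathbf 1\{\tau_k\le4\sigma_k\}\le\frac{8\ell}B\sum_{k\in\mathcal K}\sigma_k+\ell\le9\ell.$$

While the floor equals $\zeta_\star$, every regular episode belongs to $\mathcal K$. Doubling requires $10\ell$ alarms, so the floor never passes $\zeta_\star$. Consequently there are at most $10\ell J$ alarms in total. By Proposition 3.3(1), step 1 always finds a candidate.

*Regular episodes.* For regular $k$, let $I_k=\mathbf 1\{\tau_0\le\tau_k\le\sigma_k\}$. Since $\sigma_k\le1\le B/\ell$, its conditional mean is $(\ell/B)[\sigma_k-\tau_0]_+$. At most one replay is cut off, so Lemma D.1(b) gives $\sum_kI_k\le10\ell J+1$. Therefore

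$$\sum_{k\text{ regular}}\sigma_k\le K\tau_0+\frac B\ell\big(2(10\ell J+1)+2\ell\big)\le\sqrt{DK}+23JB.$$

This bound includes the episodes whose level is below $\zeta_\star$.

*Replay episodes.* By Lemma D.1(c), their total shortfall is at most the sum, over regular $k$, of

$$Y_k=28H\ell\,\tau_k^{-1}\,\mathbf 1\{\tau_0\le\tau_k\le1\}.$$

Each $Y_k$ is at most $28H\ell/\tau_0$. Its conditional mean is $(28H\ell^2/B)\log(1/\tau_0)\le14H\ell^3/B\le14D/B$. Hence

$$\sum_kY_k\le\frac{28DK}B+\frac{28H\ell^2}{\tau_0}\le\Big(1+\frac{28}\ell\Big)\sqrt{DK}\le7\sqrt{DK}.$$

Adding the last two bounds proves the lemma. ∎

### D.3 From Shortfall to Regret and Violation

Work on the event of Lemma D.2, and note that $\sum_k\sigma_k+9\le\Lambda$. All candidates from Proposition 3.3(1) are eligible at every selection.

Apply that statement with $\pi=\bar\pi$. Every selected candidate then satisfies

$$v_g\ge b-9/K-[9H\epsilon-\theta]_+ .$$

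Since $V_g^{\pi_k}\ge v_g-\sigma_k$, summing over episodes proves the violation bound.

If $9H\epsilon>\theta$, the regret bound exceeds $K$. Otherwise put $\alpha=9H\epsilon/\theta\in[0,1]$. By the convexity in Lemma A.2, mixing $\pi^\star$ and $\bar\pi$ gives a policy $\pi$ with

$$V_g^\pi\ge b+9H\epsilon,\qquad V_r^\pi\ge V_r^{\pi^\star}-\alpha.$$

Its candidate attains the largest possible value $b-9/K$ of the first selection criterion. The tie-breaking rule and $\theta\le1$ then show that every selected candidate has

$$v_r\ge V_r^{\pi^\star}-\alpha-9H\epsilon-9/K\ge V_r^{\pi^\star}-18H\epsilon/\theta-9/K.$$

Using $V_r^{\pi_k}\ge v_r-\sigma_k$ and summing proves the regret bound. ∎

*Proof of Corollary 4.2.* The first two items follow from Lemma 3.2 and Theorem 4.1. For the third, the tightened problem has margin $\theta-\Lambda/K\ge\max\{9H\epsilon,\theta/2\}$. Its hard violation is thus at most $\Lambda$, which implies both violation claims for the original threshold. Mixing $\pi^\star$ with $\bar\pi$ at weight $\Lambda/(K\theta)$ gives a comparator that is feasible for the tightened problem. The regret is therefore at most $\Lambda/\theta+\Lambda+36H\epsilon K/\theta$. ∎

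## E Lower Bounds

In both constructions, the signals lie in $[0,1/H]$, and each transition law is a mixture of at most $d$ fixed distributions. Assumption 2.1 therefore holds.

### E.1 Proof of Theorem 4.3

The states are an initial state $s_0$, three absorbing states $s_{\rm safe},s_+,s_-$, and the interval $[0,1)$. The actions are $\pm1$. At $s_0$, action $-1$ leads to $s_{\rm safe}$ and action $+1$ leads to a uniform point of $[0,1)$.

For $\chi:[0,1)\to[-1,1]$, define $P_\chi$ as follows. Action $a$ at $z\in[0,1)$ leads to a fresh uniform point with probability $\gamma$, and to $s_\pm$ with probability $\frac1{2H}\pm\epsilon a\chi(z)$. Let $\mathcal M=\{P_0\}$. Every $P_\chi$ is within $\epsilon$ of $P_0$.

Put $\kappa=\gamma^2H\epsilon/(1+\gamma)\in[H\epsilon/6,H\epsilon/2]$, and define the signals by this table.

| | $s_0$ | $[0,1)$ | $s_+$ | $s_-$ | $s_{\rm safe}$ |
|---|---|---|---|---|---|
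| $Hr$ | $0$ | $1$ | $1$ | $1$ | $0$ |
| $Hg$ | $1/2$ | $1/2$ | $1$ | $0$ | $1/2+(\kappa+\theta)/\gamma$ |

The safe branch has reward value $0$ and utility value $1/2+\kappa+\theta$. The other branch has reward value $\gamma$. Under $P_0$, its utility value is $1/2$ for every policy. If $\chi$ takes values in $\{\pm1\}$, playing $a=\chi(z)$ raises it to $1/2+\gamma^2\epsilon/(1-\gamma^2)=1/2+\kappa$.

Let $\chi$ have independent uniform signs on $n$ equal cells. Until some cell is visited twice, the interaction averaged over $\chi$ has the same law as under $P_0$. A repeat has probability at most $\mathbb E(\sum_kL_k)^2/n$. The two laws thus converge in total variation as $n\to\infty$.

*Part 1.* Set $b=1/2+\kappa$, so that every instance has margin $\theta$. Let $q_k$ be the probability that $\pi_k$ takes the safe branch. Under $P_0$,

$$b-V_g^{\pi_k}=\kappa-q_k(\kappa+\theta).$$

If the expected soft violation there is at most $H\epsilon K/12\le\kappa K/2$, then

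$$\mathbb E_0\sum_kq_k\ge\frac{K\kappa}{2(\kappa+\theta)}\ge\frac K{24}\min\{1,H\epsilon/\theta\}.$$

Under a sign-valued $P_\chi$, reward $\gamma$ is feasible, so the regret equals $\gamma\sum_kq_k$. Since $\gamma\ge1/2$, the claim follows for large $n$ and some $\chi$.

*Part 2.* Let both actions at $s_0$ lead to $[0,1)$, and set $b=1/2+\kappa-\theta$. Each sign-valued $P_\chi$ has margin $\theta$. The quantity $\mathbb E\sum_kV_g^{\pi_k}$ is the expected sum of $Hg$ over the last pairs of the episodes, which is a bounded function of the interaction. Its average over $\chi$ therefore tends to $K/2$. For large $n$, some $\chi$ has expected soft violation at least $K(\kappa-\theta)-o(1)\ge K(H\epsilon/7-\theta)$. ∎

### E.2 Proof of Proposition 4.4

A waiting action of the following kind appears in [4]. Hiding one informative batch of experts among many is in the spirit of [19].

**Construction.** Let $d_0\ge d/4$ be the largest power of two with $2d_0+1\le d$. Put

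$$G=d_0\lfloor H\rfloor(A-1)\in[dAH/16,\,dAH],\qquad n=\lfloor M/G\rfloor,\qquad \eta^2=\min\Big\{\frac1{16},\frac{G\log n}{384K}\Big\}.$$

A deterministic binary tree leads to $d_0$ rooms. Entering room $z$, or taking the waiting action in it, produces a state $(z,i,\omega)$. Here $i\in\{1,\dots,\lfloor H\rfloor\}$ and $\omega\in\{\pm1\}^n$ are fresh and uniform. Any other action $a$ *pulls the arm* $(z,i,a)$ and leads to an absorbing state $s_y$ with $y=\pm1$. There are $G$ arms.

The scaled reward $Hr$ is $1$ at $s_+$, $0$ at $s_-$, and $1/2$ elsewhere. The constraint is vacuous: $g\equiv1/H$ and $b=1/2$.

In model $(q,m)$, a pull of arm $q$ gives $y=+1$ with probability $1/2+\eta\omega_m$, and all other pulls are fair. There are $Gn\le M$ such models, each of rank at most $2d_0+1$.

**Regret in terms of pulls.** Consider the policy that goes to the room of $q$, waits for the right index $i$ together with $\omega_m=1$, and pulls $q$. With $p=1/(2\lfloor H\rfloor)$, its value is

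$$\frac12+\eta\,\gamma^{\log_2(2d_0)}\frac p{1-\gamma(1-p)}\ge\frac12+\frac\eta6.$$

Any policy has value at most $1/2$ plus $\eta$ times its probability of pulling $q$ during an episode. If $T_q\le K$ counts the pulls of $q$, the expected regret is therefore at least $\eta(K/6-\mathbb E_{q,m}T_q)$.

**Change of measure.** Let $\mathbb P_0$ be the law under which every pull is fair. Each episode has at most one pull, so some arm $q$ has $\mathbb E_0T_q\le K/G$. With $T_0=\lfloor48K/G\rfloor$, Markov's inequality gives $\mathbb P_0(T_q>T_0)\le1/48$.

Let $Q_m=\prod(1+2\eta y\omega_m)$, with the product over the first $\min\{T_0,T_q\}$ pulls of $q$. Put $\bar Q=\frac1n\sum_mQ_m$. The event $\{T_q>T_0\}$ is decided before the outcome of pull $T_0+1$, so

$$\frac1n\sum_m\mathbb P_{q,m}(T_q>T_0)=\mathbb E_0\big[\bar Q\,\mathbf 1\{T_q>T_0\}\big].$$

Condition on the episode lengths, and attach an independent $\omega_t$ to every step. Under $\mathbb P_0$, the running products $Q_{m,t}$ are martingales with $\mathbb E_0Q_{m,t}^2\le(1+4\eta^2)^{T_0}\le\sqrt n$. Whether or not step $t$ is a pull, the squared increment of their average is at most

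$$4\eta^2n^{-2}\Big(\sum_mQ_{m,t-1}\,\omega_{t,m}\Big)^2.$$

Since $\omega_t$ is independent of the past, this has mean at most $4\eta^2/\sqrt n$. There are $KH$ steps in expectation, so

$$\mathbb E_0(\bar Q-1)^2\le\frac{4\eta^2KH}{\sqrt n}\le\frac{GH\log n}{96\sqrt n}.$$

We have $GH\le(dAH)^2$ and $n\ge(dAH)^8$. Once $dAH$ exceeds an absolute constant, the last display is at most $48^{-2}$, and also $T_0\le K/24$. Some $m$ then has $\mathbb P_{q,m}(T_q>T_0)\le1/24$, and hence $\mathbb E_{q,m}T_q\le K/12$. The expected regret is at least $\eta K/12$. Since $\log n\ge\frac12\log M$, this is the claimed bound.

**Violation.** Use the reward above as the utility, and set $r=0$. Let $b$ be the optimal utility value, which is the same in all models by symmetry. The soft violation then equals the regret just bounded. ∎
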